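# Graph-Attention Personalization over Networks: Exact Optimality and the Entropy Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized learning over a network, each agent can learn from its own loss how to weight the models of its neighbors. However, a personalized model discards whatever is useless to its owner, so this mechanism may lose information that a central server would exploit. We determine exactly when it does, for linear attention under squared loss. For every undirected graph, every configuration of tasks and all noise levels, the agents reach the centralized optimum from every initialization if and only if the Gram matrix of the tasks is the maximum-entropy completion of its entries on the graph. For linearly independent tasks, the worst-case excess risk is at most the entropy gap to that completion, and it is of the same order when both matrices are well conditioned. Furthermore, when this gap is zero, pruning small attention weights identifies the unique minimal network. Finally, we give guarantees for weights fitted on held-out data, with a per-agent learning cost that does not depend on the number of agents.

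## I. Introduction

Agents with heterogeneous data need different models, but they often have too few samples to train them alone. Without a server, each agent must decide how much to borrow from each neighbor, usually with no prior knowledge of how the tasks are related.

Tian *et al.* [1] proposed GATTA for this problem. Each agent fuses a local term with an attention-weighted sum of its neighbors' personalized layers, and trains the attention on its own loss. A variant, CE-GATTA, drops links with small weights. Their theory establishes convergence to stationarity. Their experiments suggest more: accuracy changes little with the topology and survives pruning, which they attribute to information flowing through the whole network. This raises the question studied here. *When is locally trained attention as good as a server that sees every agent, and how much is lost otherwise?*

Learned combination weights have been studied when all local models are available in one place [2], [3]. Over networks, most guarantees start from a prescribed coupling, such as a graph regularizer [4] or a subspace constraint [5]. The authors in [6], [7] assume a Gaussian Markov random field with a Laplacian precision matrix and estimate that matrix. The work in [8] gives sufficient symmetry conditions under which cooperation beats both local training and consensus. These results do not characterize when the centralized optimum is attained.

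The closest results come from social learning. Gaussian agents with a *common* target aggregate all information on any connected graph [9], [10]. Mossel and Tamuz [11] studied the greedy minimum-variance dynamics that we extend, and observed that remembering one's own signal suffices for efficiency [11, Prop. 4.3]. Networks of regression agents [12], [13] also share one target. Babus and Kondor [14] analyze the equilibria of a related guessing game whose values have a common and a private component. With a common target, efficiency is proved by showing that neighbors come to agree. With arbitrary personalized targets, they should not agree.

We show that the role of agreement is taken by maximum-entropy matrix completion [15], [16]. We make four contributions.

- We give a necessary and sufficient condition for attention to match the server (Theorem 1). It assumes nothing about rank, separation or topology. To our knowledge, it is the first such condition for heterogeneous tasks.
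- We bound the worst-case excess risk from above and below by the entropy gap, with constants independent of the network (Theorem 2).
- For linearly independent tasks we prove a dichotomy (Theorem 3). Either attention converges geometrically and pruning finds the minimal graph, or it fails from almost every initialization.
- We analyze weights fitted on finite data, and compare them with a Bayesian server that knows the task distribution (Theorem 4).

These results concern an idealized form of GATTA: the shared layers are frozen, the loss is quadratic, and real-valued weights are refitted in each round. Remark 2 states what carries over to softmax weights.

Sections II and III present the model and the algorithm. Section IV states the results, Section V applies them to three kinds of heterogeneity, and Section VI concludes. The main proofs are in the Appendix.

## II. Preliminary

### A. System Model

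There are $N$ agents on an undirected graph $\mathcal G$. Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$, and $\bar d$ is the average degree. Its optimal personalized layer is $\theta_i\in\mathbb R^F$, which may be fixed or random. Local training gives the estimate
$$y_i=\theta_i+z_i .$$
For example, $y_i$ may be a least-squares head on top of shared, whitened features.

We work in the Hilbert space of square-integrable random vectors, with $\langle a,b\rangle=\mathbb E[a^Tb]$. Matrices act on $N$-tuples by $(Ma)_i=\sum_jM_{ij}a_j$. We write $[a,b]$ for the matrix with entries $\langle a_i,b_j\rangle$, and set $\|a\|^2=\operatorname{tr}[a,a]$ and $\|a\|_P^2=\operatorname{tr}(P[a,a])$. For matrices, $\|\cdot\|$ is the spectral norm and $^+$ denotes the pseudoinverse.

**Assumption 1 (Uncorrelated Noise).** $[z,\theta]=0$ and $[z,z]=\operatorname{diag}(\sigma_i^2)$, with all $\sigma_i>0$.

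Dividing all vectors of agent $i$ by $\sigma_i$ does not change the updates below. We therefore take $\sigma_i=1$, so that each agent's risk is measured in units of its stand-alone risk. The total risk is $R(x)=\|x-\theta\|^2$. Define
$$\Sigma=[\theta,\theta],\qquad C=[y,y]=I+\Sigma,\qquad H=\Sigma C^{-1}.$$

A matrix is *local* if it vanishes outside the diagonal and the edges of $\mathcal G$. It is *off-graph* if it vanishes on the diagonal and on the edges.

### B. Centralized and Graph-Regularized Estimators

Our benchmark is a server that knows $\Sigma$ and gives each agent the best linear combination of all $N$ local estimates:
$$x^*=Hy,\qquad [\theta-x^*,y]=0,\qquad R(x^*)=\operatorname{tr}H .$$

Let $\mathcal L$ be the cone of symmetric, local, positive semidefinite (PSD) matrices. For $L\in\mathcal L$, put
$$P=I+L,\qquad x_L=P^{-1}y,\qquad B(L)=\|x_L-x^*\|_P^2 .$$
Thus $x_L$ minimizes $\|x-y\|^2+\|x\|_L^2$. These estimators serve only the analysis, and the agents are never given $L$.

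## III. Distributed Learning with Linear Graph Attention

### A. The Aggregation Rule

In round $k$, agent $i$ can form any element of
$$V_i(x^{(k)})=\operatorname{span}\big\{y_i,\ x_j^{(k)}:j\in\mathcal N_i\cup\{i\}\big\}.$$
The coefficient of $y_i$ corresponds to the fusion parameter of [1], and the coefficients of the neighbors correspond to the attention weights. All agents simultaneously minimize their own risk:
$$x_i^{(k+1)}=\operatorname*{arg\,min}_{a\in V_i(x^{(k)})}\ \mathbb E|a-\theta_i|^2 .\tag{1}$$

**Assumption 2 (Initialization).** Each $x_i^{(0)}$ lies in $\mathcal A=\operatorname{span}\{y_1,\dots,y_N\}+\mathcal Z$, where $\mathcal Z$ is any finite-dimensional space orthogonal to all $\theta_j$ and $z_j$.

This covers $x^{(0)}=y$, linear warm starts, and independent zero-mean random initialization. The iterates stay in $\mathcal A$, and $\theta_i-x_i^*\perp\mathcal A$. Hence the excess risk is
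$$R(x)-R(x^*)=\|x-x^*\|^2\qquad(x\in\mathcal A^N).\tag{2}$$
No agent's risk increases under (1), so we may define the worst-case long-run excess risk
$$\Phi=\sup_{\mathcal Z,\ x^{(0)}}\ \lim_{k\to\infty}\|x^{(k)}-x^*\|^2 .$$

### B. Learning the Weights from Data

Rule (1) uses the population loss. Its empirical version uses held-out estimates $v_i^{(k)}$ of $\theta_i$.

> **Algorithm 1: Least-Squares Graph Attention**
>
> Set $x_i^{(0)}=y_i$. For $k=0,\dots,K-1$, each agent $i$ does the following in parallel.
> 1. **Send** $x_i^{(k)}$ to its neighbors.
> 2. **Compute** $v_i^{(k)}$ from a fresh validation batch.
> 3. **Regress** $v_i^{(k)}$ on the $d_i+2$ vectors $y_i$ and $x_j^{(k)}$, $j\in\mathcal N_i\cup\{i\}$, by least squares in $\mathbb R^F$.
> 4. **Set** $x_i^{(k+1)}$ to the fitted vector.

### C. Communication-Efficient Attention

For the iterates of (1), let $(\mu_i^{(k)},\alpha_{ij}^{(k)})$ minimize the risk of $\mu_iy_i+\sum_{j\in\mathcal N_i}\alpha_{ij}x_j^{(k)}$. Following CE-GATTA, *pruning in round $k$ with threshold $\tau$* means that agent $i$ stops listening to every $j$ with $|\alpha_{ij}^{(k)}|<\tau$.

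## IV. Theoretical Results

Assumptions 1 and 2 are in force throughout. A *completion* is a PSD matrix $Q$ such that $Q-\Sigma$ is off-graph. Completions are the task geometries that cannot be told apart by examining one edge at a time.

**Definition 1.** The *maximum-entropy completion* $\hat\Sigma$ is the completion of largest rank that, subject to this, has the largest product of nonzero eigenvalues.

The completions form a compact convex set. Those of largest rank share one range, which contains the range of every completion. On that range $\log\det$ is strictly concave, so $\hat\Sigma$ exists and is unique. By first-order optimality, $\Sigma=\hat\Sigma$ if and only if every completion $Q$ satisfies
$$\operatorname{range}Q\subseteq\operatorname{range}\Sigma,\qquad\operatorname{tr}\big(\Sigma^+(Q-\Sigma)\big)=0.\tag{3}$$
If $\Sigma$ is nonsingular, then $\hat\Sigma$ is the unique completion with a local inverse [15], [16]. In that case we define the *entropy gap*
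$$\Gamma=\log\det\hat\Sigma-\log\det\Sigma\ \ge0 .$$
Both $\Gamma$ and the property $\Sigma=\hat\Sigma$ are invariant under rescaling the agents. Neither depends on the noise levels.

We need three lemmas. The first shows that attention competes with every graph regularizer at once.

**Lemma 1.** Let $L\in\mathcal L$, $\kappa\ge\|P\|$ and $t\in\{x^*,\theta\}$. The iterates of (1) satisfy
$$\|x^{(k)}-t\|^2\le\|x_L-t\|_P^2+(1-1/\kappa)^k\|x^{(0)}-t\|^2 .$$

For $L\succ0$, let $\pi_L$ be the law under which the $F$ coordinates of $\theta$ are independent $N(0,L^{-1}/F)$ vectors. This is a Gaussian Markov random field on $\mathcal G$.

**Lemma 2.** Let $L\in\mathcal L$.

(i) $\|x_L-\theta\|_P^2\le\operatorname{tr}P^{-1}+\operatorname{tr}(L\Sigma)$.

(ii) Suppose that $L\succ0$, that $\theta\sim\pi$, and that the $z_i$ are i.i.d. $N(0,I_F/F)$ and independent of $\theta$. For any further data $v$,
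$$\|x_L-\mathbb E[\theta\mid y,v]\|_P^2\le\frac2F\Big(\mathrm{KL}(\pi\|\pi_L)+I(\theta;v\mid y)\Big),$$
where $I(\theta;v\mid y)$ is the conditional mutual information.

**Lemma 3.** Suppose that $N\times N$ matrices $\Delta$ and $E=E^T$ satisfy
$$E\succeq\Delta C\Delta^T,\qquad E+\Delta\Sigma\text{ is off-graph},\qquad\operatorname{diag}(\Delta C)=0 .\tag{4}$$
Then (1) has a fixed point with excess risk $\operatorname{tr}E$. In particular, $\Phi\ge\operatorname{tr}E$.

Our main result is the following.

**Theorem 1 (Exact Optimality).** For every graph $\mathcal G$ and every $\Sigma\succeq0$, the following are equivalent.

(a) The iterates of (1) converge to $x^*$ from every initialization.

(b) $\Sigma=\hat\Sigma$.

(c) $\inf_{L\in\mathcal L}B(L)=0$.

In particular, if $\Sigma$ is nonsingular, attention matches the server if and only if $\Sigma^{-1}$ is local.

**Remark 1.** Suppose that the tasks, noises and initialization are centered and jointly Gaussian, with i.i.d. coordinates. Then (1) is a conditional expectation and $x^*=\mathbb E[\theta\mid y]$. In this case Theorem 1 also holds when the agents and the server may use arbitrary nonlinear aggregators.

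The next theorem quantifies the loss when (b) fails.

**Theorem 2 (Entropy Gap).** If $\Sigma$ is nonsingular, then with $\kappa=1+\|\hat\Sigma^{-1}\|$,
$$\|x^{(k)}-x^*\|^2\le\Gamma+(1-1/\kappa)^k\|x^{(0)}-x^*\|^2 .$$
If moreover the eigenvalues of $\Sigma$ and $\hat\Sigma$ lie in $[1/m,m]$, then
$$c(m)\,\Gamma\le\Phi\le\Gamma,$$
where $c(m)>0$ depends only on $m$, and not on $N$ or $\mathcal G$.

The lower bounds in Theorems 1 and 2 use constructed fixed points. For nonsingular $\Sigma$, failure is in fact generic.

**Theorem 3 (Pruning and Generic Failure).** Let $\Sigma$ be nonsingular and $A=I+\Sigma^{-1}$. Let $\mathcal G^*$ be the graph of the nonzero off-diagonal entries of $A$.

(i) If $\mathcal G^*\subseteq\mathcal G$, then $\alpha_{ij}^{(k)}\to-A_{ij}/A_{ii}$ geometrically. Let $\tau>0$ be smaller than all nonzero $|A_{ij}|/A_{ii}$. Pruning in any sufficiently late round leaves exactly $\mathcal G^*$, and the iterates still converge geometrically to $x^*$.

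(ii) If $\mathcal G^*\not\subseteq\mathcal G$ and $\mathcal Z\ne\{0\}$, then for Lebesgue-almost every $x^{(0)}\in\mathcal A^N$ the iterates do not converge to $x^*$.

We now turn to Algorithm 1.

**Assumption 3 (Fresh Validation Data).** Given $\theta$, $y$ and all earlier batches, $v_i^{(k)}$ has mean $\theta_i$ and covariance at most $\nu I_F$.

We say that the noise is *Gaussian with validation ratio $\delta$* if $z_i\sim N(0,I_F/F)$ and $v_i^{(k)}-\theta_i\sim N(0,\nu I_F)$ with $\nu=K/(\delta F)$, all independent of each other and of $\theta$. This models a validation set $\delta$ times as large as the training set, split into $K$ batches. Let $R_{\rm Bayes}$ be the risk of the posterior mean given the training and validation data of all agents.

**Theorem 4 (Finite Samples).** Let Assumption 3 hold, and let $x^{(K)}$ be the output of Algorithm 1. Take any $L\in\mathcal L$ and $\kappa\ge\|P\|$, and put $\varepsilon_K=e^{-K/\kappa}+\kappa\nu(\bar d+2)$. Then
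$$R(x^{(K)})\le\operatorname{tr}P^{-1}+\operatorname{tr}(L\Sigma)+N\varepsilon_K .\tag{5}$$
Suppose further that the noise is Gaussian with validation ratio $\delta$. If $L\succ0$, then for any task distribution $\pi$,
$$R(x^{(K)})-R_{\rm Bayes}\le\frac2F\mathrm{KL}(\pi\|\pi_L)+N(\delta+\varepsilon_K).\tag{6}$$
If the coordinates of $\theta$ are i.i.d. $N(0,\Sigma/F)$, with $\Sigma$ and $L$ possibly singular, then
$$R(x^{(K)})-R_{\rm Bayes}\le B(L)+N(\kappa\delta+\varepsilon_K).\tag{7}$$

Substituting in (6) gives an explicit rate.

**Corollary 1.** Let $\pi=\pi_L$ for an unknown $L$ with $\|I+L\|\le\kappa$, and let $F\ge3$. With $K=\lceil\kappa\log F\rceil$ and $\delta=\kappa\sqrt{(\bar d+2)\log F/F}$, the excess risk per agent over the Bayesian server is at most $4\delta$, for every $N$.

Likewise, (7) and Theorem 1(c) show that for Gaussian tasks with any fixed $\Sigma=\hat\Sigma$, Algorithm 1 with suitable $K$ and $\delta$ attains the Bayes risk as $F\to\infty$.

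**Remark 2.** Softmax attention with a learned fusion parameter produces convex combinations. These cannot in general represent $x^*$, which is why Theorem 1 uses real weights. However, Lemma 1 remains true when (1) is restricted to convex combinations in the original units, provided that $L$ is a nonnegatively weighted graph Laplacian in those units. The reason is that the comparison step (8) below is then a convex combination.

## V. Analytical Examples

### A. Clustered Tasks

Suppose that, in the original units, the tasks take $r$ linearly independent values with Gram matrix $\Sigma_0$. Attention matches the server if and only if both of the following hold:

- every cluster induces a connected subgraph;
- $(\Sigma_0^{-1})_{ab}=0$ whenever no edge joins two distinct clusters $a$ and $b$.

To see this, write a completion as a Gram matrix. Adjacent agents of one cluster must receive the same vector. If the clusters are connected, completions therefore correspond to completions of $\Sigma_0$ on the quotient graph, and the nonsingular criterion applies.

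If a cluster is disconnected, take the part of its task orthogonal to the other clusters' tasks. On one component, replace it by a new orthogonal vector of the same length. This gives a completion of larger rank, so (b) fails.

No separation between the clusters is required.

### B. Low-Rank Tasks on Random Networks

Let $\Sigma$ have rank $r$, and suppose that the projector onto its range has diagonal entries at most $\mu_0r/N$. Chen [18, Thm. 1] proved the following, with universal constants $c_0,c_1,c_2>0$. If each entry is revealed independently with probability at least $p_0=c_0\mu_0r\log^2(2N)/N$, then with probability at least $1-c_1(2N)^{-c_2}$, $\Sigma$ is the unique matrix of least nuclear norm with the revealed entries.

An Erdős–Rényi graph with edge probability $p\ge2p_0$ can be coupled to contain all revealed off-diagonal pairs. Every completion has nuclear norm $\operatorname{tr}\Sigma$, so $\Sigma$ is then the only completion. By Theorem 1, an average degree of order $\mu_0r\log^2N$ lets every agent reach the server's estimate. The average risk falls from $1$ to $\operatorname{tr}H/N<r/N$, although no agent is given the subspace or its dimension.

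### C. A Shared Component with Private Deviations

Let $\Sigma=s\mathbf 1\mathbf 1^T+\epsilon I$ with $s,\epsilon>0$. Its inverse has no zero entry, so (a) holds only on the complete graph. Nevertheless, the loss on an expander is small.

Let $\mathcal G$ be $d$-regular, with normalized adjacency matrix $\tilde A$, eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$, and $\rho=\max_{l\ge2}|\lambda_l|<1$. Put $a=1/(Ns+\epsilon)$, $b=1/\epsilon-a$ and $h=\epsilon/(1+\epsilon)$, and choose $L=aI+b(I-\tilde A)$. Diagonalizing and using $\operatorname{tr}\tilde A^2=N/d$ gives
$$B(L)=\sum_{l\ge2}\frac{b^2\lambda_l^2}{1/h-b\lambda_l}\cdot\frac{\epsilon^2}{1+\epsilon}\le\frac{hN}{d(1-\rho)} .$$
Since $R(x^*)\ge hN$, Lemma 1 yields
$$\lim_{k\to\infty}R(x^{(k)})\le\Big(1+\frac1{d(1-\rho)}\Big)R(x^*)$$
for all $s$, $\epsilon$ and $N$.

## VI. Conclusion

Linear graph attention replaces a central server exactly when the task geometry has maximum entropy given its restriction to the edges. For linearly independent tasks, the entropy gap bounds the loss, and the inverse Gram matrix determines which links can be pruned. Directed graphs, nonquadratic losses and joint training of the shared layers remain open. We also do not claim that the dependence on $F$ in Corollary 1 is optimal.

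## Appendix

### A. Proof of the Lemmas

*Proof of Lemma 1.* We compare each best response with one fixed deviation, as in smoothness arguments for the price of anarchy [17]. Define
$$T(x)=x-\kappa^{-1}(Px-y).\tag{8}$$
Since $P$ is local, $T(x)_i\in V_i(x)$. For any tuple $t$,
$$T(x)-t=(I-P/\kappa)(x-t)+(P/\kappa)(x_L-t).$$
The eigenvalues of $P/\kappa$ lie in $[1/\kappa,1]$. Applying convexity of the squared norm in an eigenbasis of $P$ gives
$$\|T(x)-t\|^2\le(1-1/\kappa)\|x-t\|^2+\kappa^{-1}\|x_L-t\|_P^2 .\tag{9}$$
By (1), $\|x^{(k+1)}-t\|\le\|T(x^{(k)})-t\|$ for $t=\theta$. By (2), the same holds for $t=x^*$. Iterating (9) proves the lemma. ∎

*Proof of Lemma 2.* (i) We have $x_L-\theta=P^{-1}(z-L\theta)$. Hence $\|x_L-\theta\|_P^2=\operatorname{tr}P^{-1}+\operatorname{tr}(LP^{-1}L\Sigma)$, and $LP^{-1}L\preceq L$.

(ii) Let $\gamma$ be a Gaussian law with mean $a$ and precision $\Lambda$. Every law $\gamma'$ with mean $a'$ satisfies
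$$\mathrm{KL}(\gamma'\|\gamma)\ge\tfrac12(a'-a)^T\Lambda(a'-a),$$
by the Donsker–Varadhan inequality for linear test functions. The posterior $\pi_L(\cdot\mid y)$ is Gaussian with mean $x_L$ and precision $FP\otimes I_F$. Therefore
$$\begin{aligned}\tfrac F2\|x_L-\mathbb E[\theta\mid y,v]\|_P^2&\le\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid y,v)\,\|\,\pi_L(\cdot\mid y)\big)\\&=I(\theta;v\mid y)+\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid y)\,\|\,\pi_L(\cdot\mid y)\big).\end{aligned}$$
Both models have the same law of $y$ given $\theta$. By the chain rule, the last term is at most $\mathrm{KL}(\pi\|\pi_L)$. ∎

*Proof of Lemma 3.* Choose a tuple $w$, orthogonal to all $\theta_j$ and $z_j$, with $[w,w]=E-\Delta C\Delta^T$. Put $e=\Delta y+w$ and $x=x^*+e$. Then
$$[e,e]=E,\qquad[e,y]=\Delta C,\qquad[e,x]=\Delta\Sigma+E .$$
By (4), $e_i\perp V_i(x)$. Thus $\theta_i-x_i=(\theta_i-x_i^*)-e_i$ is orthogonal to $V_i(x)$, which contains $x_i$. So $x$ is a fixed point, and its excess risk is $\operatorname{tr}E$. ∎

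### B. Proof of Theorem 1

Let $\mathcal U=\operatorname{range}\Sigma$, and let $\Pi$ be the orthogonal projector onto $\mathcal U$. Put $S=[x^*,x^*]=HCH$. We use the identities
$$HC=\Sigma,\qquad\Sigma=H+S,\qquad H^+=\Pi+\Sigma^+=\Sigma^+C,\qquad\operatorname{tr}(H^+S)=\operatorname{tr}\Sigma .$$

**(c) implies (a).** Lemma 1 gives $\lim_k\|x^{(k)}-x^*\|^2\le B(L)$ for every $L\in\mathcal L$.

**(b) implies (c).** Consider the compact convex set
$$\mathcal S=\{(M,Q):Q\succeq MCM^T,\ \operatorname{tr}Q\le\operatorname{tr}C\},$$
and define
$$g(L;M,Q)=2\operatorname{tr}(MC)-\operatorname{tr}\big((I+L)Q\big),\qquad f(L;M,Q)=g(L;M,Q)-g(L;H,S).$$
Completing the square gives $g(L;M,MCM^T)=\|x_L\|_P^2-\|My-x_L\|_P^2$. Hence $B(L)=f(L;P^{-1},P^{-1}CP^{-1})$, and this pair belongs to $\mathcal S$.

The function $f$ is continuous, affine in $L$, and affine in $(M,Q)$. Both domains are convex and $\mathcal S$ is compact, so Sion's minimax theorem [19] gives
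$$\inf_{\mathcal L}B\le\inf_{\mathcal L}\max_{\mathcal S}f=\max_{\mathcal S}\inf_{\mathcal L}f .$$
It remains to show that the inner infimum on the right is never positive.

Fix $(M,Q)\in\mathcal S$. Since $f(L;M,Q)=f(0;M,Q)+\operatorname{tr}(L(S-Q))$, the infimum is $-\infty$ unless $S-Q$ lies in the dual cone of $\mathcal L$. That cone is the closure of the sum of the PSD cone and the space of symmetric off-graph matrices. The sum is already closed, because a PSD summand is bounded in terms of its diagonal.

We may thus assume that $S-Q=Y-X$, with $Y\succeq0$ and $X$ off-graph. Then $\Sigma+X=H+Q+Y$ is a completion. By (3),
$$\operatorname{range}M\subseteq\operatorname{range}Q\subseteq\mathcal U,\qquad\operatorname{tr}(\Sigma^+Q)\le\operatorname{tr}(\Sigma^+S).$$
Consequently,
$$\begin{aligned}f(0;M,Q)&\le2\operatorname{tr}(MC)-\operatorname{tr}(H^+Q)-2\operatorname{tr}\Sigma+\operatorname{tr}(H^+S)\\&\le2\operatorname{tr}(MC)-\operatorname{tr}(H^+MCM^T)-\operatorname{tr}\Sigma\\&=-\operatorname{tr}\big(H^+(M-H)C(M-H)^T\big)\le0 .\end{aligned}$$

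**(a) implies (b).** By Lemma 3, (a) implies that (4) has no solution with $E\ne0$. We derive (3) from this fact.

*Reduction to one block.* Permute the agents so that $\Sigma$ is block diagonal, with blocks that cannot be split further. A solution of (4) for one block and its induced subgraph extends by zeros to a solution for the whole graph. So no block has a solution with $E\neq0$.

Next, the diagonal blocks of a completion $Q$ are completions of the blocks of $\Sigma$. Since $Q$ is PSD, its range lies in the direct sum of their ranges. Hence (3) for each block implies (3) for $\Sigma$. A zero block satisfies (3) trivially. We may therefore assume that $\Sigma\neq0$ consists of one block.

*Separation.* Let $\mathcal W=\operatorname{range}\hat\Sigma\supseteq\mathcal U$. Let $\mathcal K$ be the convex cone of pairs $(\Delta,E)$ such that $E\succeq0$, both ranges lie in $\mathcal W$, and $E+\Delta\Sigma$ is off-graph. Let $\mathcal K^\circ$ consist of the pairs in $\mathcal K$ with $\operatorname{range}E=\mathcal W$. This set is convex and contains $(-\Pi,\hat\Sigma)$. Adding small multiples of that pair shows that $\mathcal K^\circ$ is dense in $\mathcal K$.

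If a pair in $\mathcal K^\circ$ had $\operatorname{diag}(\Delta C)=0$, then $(\eta\Delta,\eta E)$ would solve (4) for small $\eta>0$. Thus the convex set $\{\operatorname{diag}(\Delta C):(\Delta,E)\in\mathcal K^\circ\}$ omits the origin. By separation, there is a diagonal matrix $D\ne0$ with
$$\operatorname{tr}(D\Delta C)\le0\qquad\text{for all }(\Delta,E)\in\mathcal K.\tag{10}$$
We apply (10) to three families of pairs.

*Step 1.* Take $\Delta=\pm wv^T$ and $E=0$, where $w\in\mathcal W$ and $v\perp\mathcal U$. This gives $v^TDw=0$, so
$$D\mathcal W\subseteq\mathcal U.\tag{11}$$
In particular, the symmetric matrix $D$ preserves $\mathcal U$ and commutes with $\Pi$.

*Step 2.* Take $\Delta=-uu^T\Sigma^+$ and $E=uu^T$, where $u\in\mathcal U$. This gives $u^TH^+Du\ge0$, so $H^+D+DH^+$ is a PSD operator on $\mathcal U$.

If $u\in\mathcal U\cap\ker D$, the quadratic form of this operator vanishes at $u$. The operator then annihilates $u$, which means that $DH^+u=0$. Thus $\mathcal U\cap\ker D$ is invariant under $H^+$. It is also invariant under $\Sigma$, which equals $(H^+-I)^{-1}$ on $\mathcal U$.

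Since $D$ commutes with $\Pi$, all of $\ker D$ is invariant under $\Sigma$. But $\ker D$ is a proper coordinate subspace, and $\Sigma$ has only one block. Hence $D$ is invertible, and (11) forces $\mathcal W=\mathcal U$. This is the first half of (3).

*Step 3.* Let $Q$ be a completion and $X=Q-\Sigma$, so that $X=\Pi X\Pi$. Take $\Delta=\pm D^{-1}X\Sigma^+$ and $E=0$. These pairs lie in $\mathcal K$, because $D^{-1}\mathcal U=\mathcal U$ and $\Delta\Sigma=\pm D^{-1}X$ is off-graph. By (10),
$$0=\operatorname{tr}(X\Sigma^+C)=\operatorname{tr}(X\Sigma^+)+\operatorname{tr}X=\operatorname{tr}(X\Sigma^+).$$
This is the second half of (3). ∎

### C. Proof of Theorem 2

*Upper bound.* Take $L=\hat\Sigma^{-1}$. It is local, so $\operatorname{tr}(L\Sigma)=\operatorname{tr}(L\hat\Sigma)=N$. The number $B(L)$ depends only on $L$ and $\Sigma$. We may therefore compute it with $F=1$, $\pi=N(0,\Sigma)$ and Gaussian noise, in which case $x^*=\mathbb E[\theta\mid y]$. Lemma 2(ii), with no further data, gives
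$$B(L)\le2\,\mathrm{KL}(\pi\|\pi_L)=\operatorname{tr}(L\Sigma)-N-\log\det(L\Sigma)=\Gamma .$$
Now apply Lemma 1.

*Lower bound.* Put $A=H^{-1}=I+\Sigma^{-1}$, $X=\hat\Sigma-\Sigma$ and $\omega=m+m^2$. Then
$$\|X\|\le m,\qquad I\preceq A\preceq(1+m)I,\qquad\Sigma^{-1}C\Sigma^{-1}\preceq\omega I .$$
Let $J=\operatorname{tr}(XA)=\operatorname{tr}(X\Sigma^{-1})$. Concavity of $\log\det$ gives $J\ge\Gamma$. Since $\operatorname{tr}(X\hat\Sigma^{-1})=0$, we also have
$$J=\operatorname{tr}(X\Sigma^{-1}X\hat\Sigma^{-1})\ge\|X\|_F^2/m^2.\tag{12}$$

Fix a small $\eta>0$, to be chosen in terms of $m$. Among the off-graph matrices $Y=\operatorname{diag}(s)X$ with $s\in[0,\eta]^N$, take a minimizer of
$$\varphi(s)=2\omega\operatorname{tr}(Y^TAY)-\operatorname{tr}(YA).$$
At the minimizer, $s_i\,\partial\varphi/\partial s_i\le0$ for every $i$. This says that
$$q_i:=(YA)_{ii}-4\omega(YY^TA)_{ii}\ge0 .$$
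Define
$$E=4\omega YY^T+H\operatorname{diag}(q_i/H_{ii})H,\qquad\Delta=(Y-E)\Sigma^{-1}.$$

We check the three conditions in (4).

1. The matrix $E+\Delta\Sigma=Y$ is off-graph.
2. We have $\Delta C=(Y-E)A$, whose diagonal vanishes by the choice of $q_i$.
3. We have $\|Y\|\le\eta m$, $\|H\|\le1$, $H_{ii}\ge1/(1+m)$ and $q_i\le(1+m)(\eta m+4\omega\eta^2m^2)$. So $\|E\|\le1/(4\omega)$ once $\eta$ is small in terms of $m$. Then
$$\Delta C\Delta^T\preceq2\omega(YY^T+E^2)\preceq\tfrac12E+\tfrac12E=E .$$

Finally, require also that $\eta\le1/(4\omega m^2(1+m))$. By (12),
$$\begin{aligned}(1+m)\operatorname{tr}E&\ge\operatorname{tr}(EA)=\operatorname{tr}(YA)\ge-\varphi(s)\ge-\varphi(\eta\mathbf 1)\\&\ge\eta J-2\omega\eta^2(1+m)m^2J\ge\eta\Gamma/2 .\end{aligned}$$
Lemma 3 gives the claim with $c(m)=\eta/(2+2m)$. ∎

### D. Proof of Theorem 3

The vectors $x_1^*,\dots,x_N^*$ are linearly independent, and $y=Ax^*$.

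(i) Here $A$ is local, so
$$x_i^*=\frac1{A_{ii}}y_i-\sum_{j\in\mathcal N_i}\frac{A_{ij}}{A_{ii}}x_j^* .$$
The vectors on the right are linearly independent, because $A_{ii}\ne0$. Since $x_i^*$ is optimal in all of $\mathcal A$, these are the unique optimal weights at $x^*$. The optimal weights are smooth functions of $x$ near $x^*$, so Theorem 2 with $\Gamma=0$ gives their geometric convergence. Late pruning therefore leaves exactly $\mathcal G^*$. Theorem 2 applies again on that graph, with the same $\kappa$.

(ii) Choose $i$ such that $A_{ij}\ne0$ for some $j\notin\mathcal N_i\cup\{i\}$. The $d_i+2$ generators of $V_i(x^*)$ are then linearly independent. Hence the projector $\Pi_i(x)$ onto $V_i(x)$ is $\ell$-Lipschitz, for some $\ell$, on a ball around $x^*$ in $\mathcal A^N$. Shrink its radius $\varrho$ so that $\ell^2\varrho^2\le1/2$.

Put $e^{(k)}=x^{(k)}-x^*$. For every agent $j$, rule (1) reads $e_j^{(k+1)}=(I-\Pi_j(x^{(k)}))e_j^{(k)}$. As in [11], this gives
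$$\|x^{(k+1)}-x^{(k)}\|^2=\|e^{(k)}\|^2-\|e^{(k+1)}\|^2 .$$
Suppose that $x^{(n)}$ lies in the ball. Then all later iterates do, and their squared increments sum to at most $\varrho^2$. For $k>n$ we have $\Pi_i(x^{(k-1)})e_i^{(k)}=0$, and so
$$\|e_i^{(k+1)}\|^2\ge\big(1-\ell^2\|x^{(k)}-x^{(k-1)}\|^2\big)\|e_i^{(k)}\|^2 .$$
Multiplying these inequalities yields
$$\|e_i^{(k)}\|^2\ge\tfrac12\|e_i^{(n+1)}\|^2\qquad(k>n).\tag{13}$$
Thus convergence to $x^*$ requires $e_i^{(k)}=0$ at some finite $k\ge1$.

There is a nonempty open set of initializations for which this never happens. Start from $x^*$ and add a small nonzero element of $\mathcal Z$ to its $i$-th entry. The generators of $V_i(x^{(0)})$ together with $x_i^*$ are then linearly independent, and this persists under small perturbations of $x^{(0)}$. On this open set $e_i^{(1)}\ne0$. By (13), $e_i^{(k)}\ne0$ for all $k\ge1$.

Finally, outside the zero set of a nonzero polynomial, $x^{(k)}$ is a rational function of $x^{(0)}$. This follows by induction on $k$: for each agent, select a maximal subfamily of generators that is independent over the field of rational functions, and apply the normal equations. By the preceding paragraph, the rational function giving $e_i^{(k)}$ is not identically zero. Its zero set is therefore null, and so is the union of these sets over $k$. ∎

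### E. Proof of Theorem 4

Condition on $\theta$, $y$ and the earlier batches. Algorithm 1 then projects $v_i^{(k)}$ onto a fixed subspace of $\mathbb R^F$. This subspace has dimension at most $d_i+2$ and contains $T(x^{(k)})_i$. By Assumption 3,
$$R(x^{(k+1)})\le R\big(T(x^{(k)})\big)+N\nu(\bar d+2).$$

Let $t$ be either $\theta$ or $\mathbb E[\theta\mid y,v]$, where $v$ denotes all validation data. Every square-integrable function $a$ of the data satisfies $R(a)=R(t)+\|a-t\|^2$. In particular, $\|y-t\|^2\le N$. Subtracting $R(t)$ and iterating (9), we obtain
$$R(x^{(K)})-R(t)\le\|x_L-t\|_P^2+N\varepsilon_K.\tag{14}$$
Taking $t=\theta$ and using Lemma 2(i) proves (5).

For the remaining bounds, take $t=\mathbb E[\theta\mid y,v]$. The batch average $\bar v$ is sufficient for $\theta$ in the validation data, and it has noise variance $1/(\delta F)$ per coordinate. Writing $\mathsf h$ for differential entropy,
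$$I(\theta;v\mid y)=\mathsf h(\bar v\mid y)-\mathsf h(\bar v\mid\theta)\le\mathsf h(\bar v-y)-\mathsf h(\bar v-\theta)=\tfrac{NF}2\log(1+\delta).$$
Lemma 2(ii) and (14) now prove (6).

For Gaussian tasks, $x^*=\mathbb E[\theta\mid y]$, so $t-x^*$ is orthogonal to every function of $y$. Hence $\|x_L-t\|_P^2\le B(L)+\kappa\|t-x^*\|^2$. Summing over the eigenvalues $\lambda$ of $\Sigma$,
$$\|t-x^*\|^2=\sum_\lambda\Big(\frac{\lambda}{1+\lambda}-\frac{\lambda}{1+(1+\delta)\lambda}\Big)\le\delta N .$$
Together with (14), this proves (7). ∎

## References

[1] Z. Tian, Z. Zhang, Z. Yang, R. Jin, and H. Dai, "Distributed learning over networks with graph-attention-based personalization," arXiv preprint, May 2023.

[2] M. Zhang, K. Sapra, S. Fidler, S. Yeung, and J. M. Alvarez, "Personalized federated learning with first order model optimization," in *Proc. ICLR*, 2021.

[3] G. Blanchard, J.-B. Fermanian, and H. Marienwald, "Estimation of multiple mean vectors in high dimension," arXiv preprint, 2024.

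[4] P. Vanhaesebrouck, A. Bellet, and M. Tommasi, "Decentralized collaborative learning of personalized models over networks," arXiv:1610.05202.

[5] R. Nassif, S. Vlaski, and A. H. Sayed, "Adaptation and learning over networks under subspace constraints, Part I: Stability analysis," arXiv:1905.08750.

[6] Z. Wan and S. Vlaski, "Multitask learning with learned task relationships," arXiv:2510.10570.

[7] Z. Wan and S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989.

[8] V. Xu, L. Wang, C. Leng, and F. He, "Data-topology compatibility enables personalization in decentralized learning," arXiv:2610.15126.

[9] P. DeMarzo, D. Vayanos, and J. Zwiebel, "Persuasion bias, social influence, and unidimensional opinions," *Quart. J. Econ.*, vol. 118, 2003.

[10] E. Mossel, N. Olsman, and O. Tamuz, "Efficient Bayesian learning in social networks with Gaussian estimators," arXiv:1002.0747.

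[11] E. Mossel and O. Tamuz, "Iterative maximum likelihood on networks," arXiv:0904.4903.

[12] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," arXiv preprint, 2025.

[13] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, "Optimal rates for agentic networked information aggregation," arXiv:2609.05318.

[14] A. Babus and P. Kondor, "Trading and information diffusion in over-the-counter markets," *Econometrica*, vol. 86, 2018.

[15] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[16] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, 1984.

[17] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.

[18] Y. Chen, "Incoherence-optimal matrix completion," arXiv:1310.0154.

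[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
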